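# Probabilistic Constraints on Gaussian Sums of Squares: A Universal Level for Convexity in Logarithmic Weights, with Application to Compressor Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stationary gas flow in a tree with one entry, compressor stations and Gaussian loads. The decision variables are the compressor ratios, pressure bounds and pipe resistances. They are restricted by explicit log-linear inequalities that exclude overpressure at low flow. We prove that there is an absolute constant $\alpha_*<1$ such that, for $\alpha>\alpha_*$, feasibility with probability at least $\alpha$ is a convex constraint in the logarithms of these variables. The constant does not depend on the tree, the mean or the covariance, so the result extends to quasi-stationary control with Gaussian load processes. It follows from a theorem on arbitrary systems of weighted sums of squares of Gaussian variables, which is false if squares are replaced by absolute values. Our value of $\alpha_*$ is extremely close to one. We therefore also give two data-dependent levels, one of which is small for nonnegatively correlated loads with small coefficients of variation.

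## 1. Introduction

This paper studies whether gas networks with random loads can be optimized globally. An operator chooses compressor controls and pressure bounds before the demand is known, and requires the demand to be feasible with a given probability. We show that, on trees and at high probability levels, a large class of these problems is convex after a change of variables.

The probability of feasibility in passive networks was analyzed in [2]. Gugat and Schuster [1] added compressor stations on trees. They proved existence results, obtained uniqueness of the control for one compressor and a deterministic load, and proposed optimal control with probabilistic constraints as the next step. Convexity of the set of feasible *loads* is studied in [3]. The set of feasible *controls* is in general not convex [4]. For deterministic loads, Misra et al. [5] wrote optimal compression on trees with throttling as a geometric program, and left random loads for future work.

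Prékopa's theorem [6] needs joint quasiconvexity in the decision and the random vector. This fails here, because the controls multiply the random pressure losses. The data-independent level $1/2$ is known for one linear Gaussian constraint, also a two-sided one [7]. For joint constraints there is a theory of eventual convexity [8–11], whose levels depend on the data and, for nonseparable constraints, typically on the dimension. Geometric programs with independent normal coefficients are treated by approximation in [12]. The (B)-theorem [13] gives log-concavity in logarithmic scale factors, but for symmetric convex sets and centered, independent coordinates.

Our main result, Theorem 3(a), gives one level for all systems of weighted sums of squares. It allows any dimension, any number of inequalities, any mean and any covariance. We know of no earlier level of this kind for such systems.

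In Section 2 we introduce the model, define the regular designs to which the network results are restricted, and state the main theorem.

In Section 3 we prove a dimension-free trace inequality for vector fields. It rests on a geometric theorem: near at least half of all points, a convex set of very large Gaussian measure contains long chords in every direction. The proof of that theorem is inspired by chaining [16] and its information-theoretic form [17]. We also use the heat flow map of Kim and Milman [14]. Transport proofs of trace inequalities appear in [15].

In Section 4 we deduce convexity by the $L^2$ method of [13] and apply it to optimization and optimal control. Section 5 contains examples on the scope of the results, and Section 6 lists open questions.

## 2. Mathematical Modeling

### 2.1. Model Description

We consider a tree with nodes $0,\dots,n$ whose root $0$ is the only entry. Edge $j$ leads from the parent $j^-$ to the node $j$. We write $i\preceq k$ if $i$ lies on the path from $0$ to $k$. A load $b\in\mathbb R^n_{\ge0}$ causes the flows $q_j=\sum_{k\succeq j}b_k$. The squared pressures $\pi_j=p_j^2$ must satisfy

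$$\underline u_j(\pi_{j^-}-\phi_jq_j^2)\le\pi_j\le u_j(\pi_{j^-}-\phi_jq_j^2),\qquad \underline\pi_i\le\pi_i\le\overline\pi_i\tag{1}$$

on all edges $j$ and nodes $i$, where $0<\underline\pi_i\le\overline\pi_i$.

A pipe has $\phi_j>0$ and $\underline u_j=u_j=1$, which gives the Weymouth equation. A compressor has $\phi_j=0$ and $u_j\ge1$, and is of one of three types:

- *fixed*, with $\underline u_j=u_j$, as in [1];
- *adjustable*, with $\underline u_j=1$;
- *throttled*, with $\underline u_j=0$, as in [5].

The *design* $t$ is the vector of the logarithms of the pipe resistances $\phi_j$, the compressor ratios $u_j$ and the pressure bounds. Let $M(t)$ be the set of loads $b\ge0$ for which (1) has a solution. For $i\preceq k$ put $U_{ik}=\prod_{i\prec j\preceq k}u_j$, and define $\underline U_{ik}$ in the same way.

**Definition 1.** A design is *regular* if, for all $i\prec k$,

$$\underline U_{ik}\,\underline\pi_i\le\overline\pi_k,\qquad\text{and}\qquad \underline U_{ik}\,\overline\pi_i\le\overline\pi_k\ \text{ if $i$ has at least two children.}\tag{2}$$

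The regular designs form a polyhedron $\mathcal D$. On any tree, a design with adjustable or throttled stations and a common upper pressure bound is regular. On a path, every design for which the zero load is feasible is regular.

The following lemma is a variant of [1, Theorem 5].

**Lemma 2.** *For $t\in\mathcal D$, a load $b\ge0$ belongs to $M(t)$ if and only if*

$$L_{ik}:=\frac{\underline\pi_k}{U_{ik}}+\sum_{i\prec j\preceq k}\frac{\phi_jq_j^2}{U_{ij}}\le\overline\pi_i\qquad\text{for all }i\preceq k.\tag{3}$$

*Proof.* Put $L_i=\max_{k\succeq i}L_{ik}$. This is the maximum of $\underline\pi_i$ and the numbers $L_j/u_j+\phi_jq_j^2$ over the children $j$ of $i$. Induction from the leaves shows that (1) implies $\pi_i\ge L_i$, and hence (3).

Conversely, assume (3). Set $\pi_0=L_0$ and $\pi_j=\max\{L_j,\underline u_j(\pi_{j^-}-\phi_jq_j^2)\}$. Since $0<L_j\le u_j(\pi_{j^-}-\phi_jq_j^2)$, the edge conditions and the lower bounds hold.

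Given $k$, let $i$ be the last node on the path from $0$ to $k$ with $\pi_i=L_i$. If $i=k$, then $\pi_k\le\overline\pi_k$ by (3). Otherwise $\pi_k\le\underline U_{ik}L_i$. If $i$ has several children, we use $L_i\le\overline\pi_i$ and (2). If it has only the child $j$, then $L_j<\pi_j\le u_j(L_i-\phi_jq_j^2)$ forces $L_i=\underline\pi_i$, and (2) applies again. □

### 2.2. Stochastic Uncertainty in the Loads

After division by $\overline\pi_i$, the inequalities (3) have the following form. Let $\xi\sim\mathcal N(\mu,\Sigma)$ in $\mathbb R^d$, where $\Sigma$ may be singular, and let $C$ be a polyhedron. For finitely many affine functions $\lambda_{ik}$ and $q_{ik}$, put

$$f_i(t,\xi)=\sum_ke^{\lambda_{ik}(t)}q_{ik}(\xi)^2,\qquad P(t)=\mathbb P\big(\xi\in C,\ f_i(t,\xi)\le1\text{ for }i=1,\dots,N\big).\tag{4}$$

We call $P$ *log-concave above* $\alpha_0$ if

$$P((1-\vartheta)t+\vartheta t')\ge P(t)^{1-\vartheta}P(t')^{\vartheta}\qquad(0\le\vartheta\le1)$$

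whenever $P(t),P(t')>\alpha_0$. The set $\{P\ge\alpha\}$ is then convex for every $\alpha>\alpha_0$.

**Theorem 3.** *Let $P$ be given by (4).*

*(a) $P$ is log-concave above the absolute constant $\alpha_*=1-\exp(-2^{49})$.*

*(b) $P$ is log-concave above $1-1/(27N)$.*

*(c) Suppose that $\Sigma$ has nonnegative entries, $C=\mathbb R^d_{\ge0}$, and each $q_{ik}$ is constant or a nonnegative linear combination of the $\xi_j$. Put $\sigma_j=\sqrt{\Sigma_{jj}}$. Then, for every $\kappa>0$, $P$ is log-concave above*

$$\mathbb P(\xi_j<\kappa\sigma_j\text{ for some }j)+e^{2-\kappa^2/4}.$$

The proof is given in Section 4.

## 3. Convex Sets of Large Gaussian Measure

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$ and $\Phi$ the standard normal distribution function. For matrices, $|\cdot|$ is the Frobenius norm. For a Lipschitz vector field $a=a(x)$ we put

$$h(a)=\langle x,a\rangle-\operatorname{div}a+\tfrac12|a|^2+\tfrac12|\nabla a|^2.$$

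We first construct a substitute for the projection onto a convex set.

**Lemma 4.** *Let $K$ be closed and convex with $\gamma(K)=e^{-\eta}=1-\varepsilon>0$. There is a 1-Lipschitz map $T_K:\mathbb R^d\to K$ with the following properties.*

*(i) Let $m$ be a probability measure with bounded density with respect to $\gamma$. For every Lipschitz field $a$, the field $\Pi_Ka=T_K(x+a)-x$ satisfies*

$$\int h(\Pi_Ka)\,dm\le\int h(a)\,dm+\eta.$$

*(ii) There is a closed convex set $K'\subseteq K$ with $\gamma(K')\ge1-17\sqrt\varepsilon$ on which $|T_Kz-z|\le1$.*

*Proof.* We use the flow of [14]. Let $O_\tau$ be the Ornstein–Uhlenbeck semigroup, with generator $\mathcal L=\Delta-\langle x,\nabla\rangle$. Put $H_\tau=-\log O_\tau\mathbf 1_K\ge0$ and $k_\tau=(e^{2\tau}-1)^{-1/2}$, so that $\int_0^\infty k_\tau\,d\tau=\pi/2$.

The function $H_\tau$ is convex by Prékopa's theorem. Differentiation of the Gaussian kernel gives $\nabla^2H_\tau\preceq k_\tau^2\,\mathrm{Id}$, and therefore $|\nabla H_\tau|\le k_\tau\sqrt{2H_\tau}$. Moreover, $\partial_\tau H=\mathcal LH-|\nabla H|^2$.

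Solve $dz/d\tau=\nabla H_\tau(z)$ backward from $\tau=j$ to $\tau=1/j$, and call the resulting map $T_j$. It is 1-Lipschitz by convexity. Writing a dot for $-d/d\tau$ along a trajectory, we have

$$\dot z=-\nabla H,\qquad \dot H=-\mathcal LH,\qquad \big(H+\tfrac12|z|^2\big)^{\cdot}=-\Delta H\le0.$$

Thus $H_{1/j}(T_jz)+\frac12|T_jz|^2\le H_j(z)+\frac12|z|^2$. Here $H_j\to\eta$ pointwise, with a quadratic bound that is uniform in $j$. Hence a subsequence of $T_j$ converges locally uniformly to a 1-Lipschitz map $T_K$. Its values lie in $K$, because a separating half-space gives

$$H_\tau(p)\ge\frac{\operatorname{dist}(e^{-\tau}p,K)^2}{2(1-e^{-2\tau})}.$$

(i) Let $z=x+a$ follow the flow. Then $\dot a=-\nabla H$ and $\nabla\dot a=-\nabla^2H(\mathrm{Id}+\nabla a)$. Almost everywhere,

$$h(a)^{\cdot}=\mathcal LH(z)-\operatorname{tr}(\nabla a^T\,\nabla^2H\,\nabla a)\le-\dot H.$$

It follows that $h(T_j(x+a)-x)\le h(a)+H_j(x+a)$. We integrate and pass to the limit. This is allowed because the Jacobians are bounded and converge weakly, and $h$ is convex in them.

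(ii) By monotonicity of $\nabla H_\tau$, the distance from the starting point $z$ grows at rate at most $|\nabla H_\tau(z)|$. The Cauchy–Schwarz inequality gives

$$|T_Kz-z|\le\int_0^\infty k_\tau\sqrt{2H_\tau(z)}\,d\tau\le\sqrt{\pi\rho(z)},\qquad \rho:=\int_0^\infty k_\tau H_\tau\,d\tau.$$

The function $\rho$ is convex and lower semicontinuous. Put $K'=K\cap\{\rho\le1/\pi\}$. For $l>0$, the set $E=K\cap\{H_\tau\ge l\}$ satisfies

$$\gamma(E)^2\le\int_EO_\tau\mathbf 1_E\,d\gamma\le e^{-l}\gamma(E),\qquad(1-e^{-l})\gamma(E)\le\varepsilon.$$

Hence $\gamma(E)\le\sqrt{\varepsilon/(e^l-1)}$, and $\int_KH_\tau\,d\gamma\le\pi\sqrt\varepsilon$. Markov's inequality yields $\gamma(K\setminus K')\le\frac12\pi^3\sqrt\varepsilon\le16\sqrt\varepsilon$. □

In the next theorem, the essential point is that $w$ may be chosen after $y$.

**Theorem 5 (chords).** *Let $s\ge2$ and $D=64s$. Let $K$ be closed and convex with $\gamma(K)\ge\Phi(D)$. Then the closed convex set*

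$$A=\{y:\text{ for every }|w|\le s\text{ there is }p\text{ with }|p-y|\le D\text{ and }p\pm w\in K\}$$

*satisfies $\gamma(A)\ge1/2$.*

We write $\mathcal I$ for mutual information and $\|\cdot\|_2$ for the $L^2$ norm of a random vector. We need two standard facts about Brownian motions on $[0,1]$.

**(F1)** (Föllmer drift [18, 19].) Let $J$ take finitely many values, and let the bridge $B_\tau-\tau B_1$ of a Brownian motion $B$ be independent of $(B_1,J)$. Put $\beta_\tau=\mathbb E[B_1-B_\tau\mid J,B_{[0,\tau]}]/(1-\tau)$. Then $B_\tau-\int_0^\tau\beta$ is a Brownian motion independent of $J$, and $\mathbb E\int_0^1|\beta|^2=2\mathcal I(J;B_1)$.

**(F2)** (Innovation process and Gaussian channel [20].) Let $(J,\zeta)$ take finitely many values and be independent of a Brownian motion $W$. Put $Z_\tau=W_\tau+\tau\zeta$ and $\hat\zeta_\tau=\mathbb E[\zeta\mid J,Z_{[0,\tau]}]$. Then $Z_\tau-\int_0^\tau\hat\zeta$ is a Brownian motion, and $\mathcal I(\zeta;Z\mid J)\le\frac12\|\zeta\|_2^2$.

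*Proof of Theorem 5.* Closedness and convexity of $A$ are immediate. It suffices to show that every compact set $S\subseteq K\setminus A$ has measure $\delta:=\gamma(S)\le1/4$.

*Step 1: separation.* For $y\in S$ there is $|w|\le s$ such that $\{(p+w,p-w):|p-y|\le D\}$ misses $K\times K$. Strict separation gives vectors $n_\pm=\theta\pm e$ with

$$\tfrac12\sum_\pm\sup_{p\in K}\langle n_\pm,p-y\rangle+D|\theta|<s|e|.$$

The suprema are nonnegative since $y\in K$, so we can normalize $|e|=1$. The inequality persists for nearby $y$. By compactness, $\Theta=(\theta,e)$ can be chosen as a Borel function of $y$ with finitely many values. Set $\Theta=0$ outside $S$, and let $y$ have law $\gamma$. Then

$$\|e\|_2^2=\delta,\qquad\|\theta\|_2\le\sqrt\delta/64,\qquad\|\Theta\|_2^2\le2\delta.$$

By the Neyman–Pearson lemma, every translate of $K$ by a vector of length at most $D$ has measure at least $1/2$. Suppose that each of $G_+$ and $G_-$ is a standard Gaussian vector plus an independent vector of length at most $D$. Gaussian isoperimetry gives $\mathbb E\operatorname{dist}(G_\pm,K)\le1$. Since $|n_\pm|\le2$, for any coupling with $y$ we get

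$$\tfrac12\sum_\pm\mathbb E\langle n_\pm,G_\pm-y\rangle\le s+2\le2s.\tag{5}$$

*Step 2: decomposition by information.* Put $\lambda_k=2^{k+2}D$ for $k\ge0$, and fix summable tolerances $\varepsilon_k>0$. Starting from a constant $J_{-1}$, we construct finite-valued random variables $J_k$, enlarging the probability space when necessary.

Among all finite-valued $J'$ coupled with $(y,J_{k-1})$, choose one that maximizes

$$\|\mathbb E[\Theta\mid J_{k-1},J']\|_2^2-\lambda_k^{-2}\,\mathcal I(J';y\mid J_{k-1})$$

up to $\varepsilon_k^2$ and is at least as good as a constant. Put $J_k=(J_{k-1},J')$ and $\Theta_k=\mathbb E[\Theta\mid J_k]$. Comparison with a constant gives

$$\mathcal I(J_k;y)-\mathcal I(J_{k-1};y)\le\lambda_k^2\big(\|\Theta_k\|_2^2-\|\Theta_{k-1}\|_2^2\big).\tag{6}$$

For every further finite-valued $J''$, comparison with $(J',J'')$ and the chain rule give

$$\|\mathbb E[\Theta\mid J_k,J'']-\Theta_k\|_2\le\lambda_k^{-1}\,\mathcal I(J'';y\mid J_k)^{1/2}+\varepsilon_k.\tag{7}$$

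The choice $J''=\Theta$ shows that $\Theta_k\to\Theta$ in $L^2$. Put $d_0=\mathbb E[e\mid J_0]$ and $d_k=\mathbb E[e\mid J_k]-\mathbb E[e\mid J_{k-1}]$ for $k\ge1$. Then $\mathbb E\langle e,d_k\rangle=\|d_k\|_2^2$ and $\sum_k\|d_k\|_2^2=\delta$.

*Step 3: removing the information.* Add an independent Brownian bridge to $\tau y$ to obtain a Brownian motion $B$ with $B_1=y$. Applied to $J_k$, (F1) gives a drift $\beta^k$ and a Brownian motion $W^k$ independent of $J_k$. Put $Y_k=y-W_1^k=\int_0^1\beta^k$.

For fixed $\tau$, the sequence $\beta^k_\tau$ is a martingale in $k$, starting from $\beta^{-1}_\tau=0$. Its increments are therefore orthogonal in $L^2(d\tau\otimes\mathbb P)$, and their squared norms are twice the left side of (6). Since $\sum_{k\ge l}\lambda_k^{-1}=2/\lambda_l$, we obtain for every $k_0$

$$\Big\|\sum_{k\le k_0}\frac{Y_k}{\lambda_k}\Big\|_2^2\le8\|\Theta\|_2^2\le16\delta.\tag{8}$$

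*Step 4: inserting $d_k$.* Fix $k\ge1$ and a sign. Apply (F2) with $W=W^k$, $J=J_{k-1}$ and $\zeta=\pm\lambda_kd_k/4$. It shows that

$$G_\pm=W_1^k+\zeta-\int_0^1\hat\zeta_\tau\,d\tau$$

is a standard Gaussian vector.

To estimate the last term, fix $\tau$. Draw $\zeta'$, with fresh randomness, from the conditional law of $\zeta$ given $(J_{k-1},Z_{[0,\tau]})$. Then

$$\mathbb E\langle n_\pm,\hat\zeta_\tau\rangle=\mathbb E\langle n_\pm,\zeta'\rangle,\qquad\mathbb E[\zeta'\mid J_{k-1}]=0,\qquad\|\zeta'\|_2=\|\zeta\|_2.$$

Data processing gives

$$\mathcal I(\zeta';y\mid J_{k-1})\le\mathcal I(\zeta';Z_{[0,\tau]}\mid J_{k-1})=\mathcal I(\zeta;Z_{[0,\tau]}\mid J_{k-1})\le\tfrac12\|\zeta\|_2^2.$$

In $\mathbb E\langle n_\pm,\zeta'\rangle$ we may replace $n_\pm$ by $\mathbb E[n_\pm\mid J_{k-1},\zeta']-\mathbb E[n_\pm\mid J_{k-1}]$. The linear map $\Theta\mapsto n_\pm$ has norm $\sqrt2$. So (7), at level $k-1$ with $J''=\zeta'$, yields

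$$|\mathbb E\langle n_\pm,\hat\zeta_\tau\rangle|\le\frac{\|\zeta\|_2^2}{\lambda_{k-1}}+\sqrt2\,\varepsilon_{k-1}\|\zeta\|_2\le\frac{\lambda_k}8\|d_k\|_2^2+\frac{\lambda_k}2\varepsilon_{k-1}.$$

Now insert $G_\pm$ into (5). The other terms contribute $\frac{\lambda_k}4\|d_k\|_2^2-\mathbb E\langle\theta,Y_k\rangle$. Hence

$$\frac{\lambda_k}8\|d_k\|_2^2\le2s+\mathbb E\langle\theta,Y_k\rangle+\frac{\lambda_k}2\varepsilon_{k-1}.\tag{9}$$

For $k=0$ we use $G_\pm=W_1^0\pm Dd_0$ directly in (5). This is allowed because $|d_0|\le1$, and it gives (9) with $\varepsilon_{-1}=0$.

Multiply (9) by $8/\lambda_k$, sum over $k$ and use (8):

$$\delta\le\frac{32s}{\lambda_0}+8\cdot\frac{\sqrt\delta}{64}\cdot4\sqrt\delta+4\sum_k\varepsilon_k=\frac18+\frac\delta2+4\sum_k\varepsilon_k.$$

The tolerances are arbitrary, so $\delta\le1/4$. □

We now turn to the trace inequality. Let $F_i$ be finitely many convex polynomials of degree at most two. Let $\psi\ge0$ be smooth and convex, with bounded first and second derivatives, and vanishing exactly on $(-\infty,0]$. Put

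$$K=\bigcap_i\{F_i\le0\},\qquad V=\sum_i\psi(F_i),\qquad Q=\sum_i\psi'(F_i)\nabla^2F_i.$$

Let $\nu$ be the probability measure proportional to $e^{-V}\gamma$.

**Theorem 6 (trace inequality).** *If $\gamma(K)\ge\alpha_*$, then every smooth, compactly supported vector field $X$ satisfies*

$$\int\langle X,QX\rangle\,d\nu\le\int\big(|X|^2+|\nabla X|^2\big)\,d\nu.\tag{10}$$

*Proof. Step 1: normalization.* This step does not use the assumption on $\gamma(K)$. For $\epsilon>0$ put $g=(|X|^2+\epsilon^2)^{1/2}$ and $v=X/g$. By scaling $X$ and $\epsilon$ together, we may assume that $dm=g^2d\nu$ is a probability measure. Put

$$I=\int|\nabla g|^2d\nu,\qquad R^2=1+I+\int|\nabla v|^2dm.$$

For Lipschitz fields $a$, define

$$\|a\|^2=\int(|a|^2+|\nabla a|^2)\,dm,\qquad[a]^2=\int\langle a,Qa\rangle\,dm,$$

$$\ell(a)=\int(\langle x,a\rangle-\operatorname{div}a)\,dm,\qquad\mathcal B(a)=-\int\langle\nabla V,a\rangle\,dm.$$

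Since $(X,\epsilon)/g$ is a unit vector, $|\nabla X|^2\ge|\nabla g|^2+g^2|\nabla v|^2$. So it suffices to prove $[v]\le R$ and then let $\epsilon\to0$. Integration by parts gives $\mathcal B(a)=\ell(a)-2\int g\langle\nabla g,a\rangle\,d\nu$, and therefore

$$|\mathcal B(a)-\ell(a)|\le2\sqrt I\,\|a\|_{L^2(m)}.\tag{11}$$

*Step 2: inward fields.* Call $a$ *inward* if $x+a(x)\in K$ for all $x$. For such a field, $F_i(x+a)\le0<F_i(x)$ wherever $\psi'(F_i(x))\ne0$. The exact Taylor expansion of $F_i$ then gives $[a]^2\le2\mathcal B(a)$.

In the Hilbert completion for $\|\cdot\|$ there is an element $a^*$ with $\ell(a)=-\langle a^*,a\rangle$. Thus

$$\int h(a)\,dm=\ell(a)+\tfrac12\|a\|^2=\tfrac12\|a-a^*\|^2-\tfrac12\|a^*\|^2.$$

For inward $a$, this is at least $-2I$, by $\mathcal B(a)\ge0$ and (11). Since $\Pi_Ka$ is inward, Lemma 4(i) shows that it is at least $-2I-1$ for every $a$. Hence $\|a^*\|\le2R$, and

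$$[a]^2\le8R\|a\|\qquad\text{for inward }a.\tag{12}$$

For every closed convex set $E$ with $\gamma(E)\ge1/2$, Lemma 4(i) also gives

$$\|\Pi_Ea-a^*\|^2\le\|a-a^*\|^2+2.\tag{13}$$

*Step 3: approximation by chords.* Put $s=2^{18}$, $D=2^{24}$ and $k=2^{22}$. The set $K'$ of Lemma 4 satisfies $\gamma(K')\ge1-17\exp(-2^{48})\ge\Phi(D)$. Let $A$ be the set that Theorem 5 associates with $K'$.

We claim the following. If $w$ is a Lipschitz field with $\sup|w|\le s$ and $\|w\|\le\Lambda$, where $\Lambda\ge3R$, then there is a Lipschitz field $c$ with

$$\sup|w-c|\le s/16,\qquad\|c\|\le2\Lambda,\qquad[c]^2\le sR\Lambda/4.\tag{14}$$

Start from $a_0=\Pi_A0$ and define

$$a_j^\pm=\Pi_K(a_j\pm w),\qquad a_{j+1}=\frac{a_j^++a_j^-}2,\qquad c_j=\frac{a_j^+-a_j^-}2,\qquad c=\frac1k\sum_{j=0}^{k-1}c_j.$$

By (13), $\|a_0-a^*\|^2\le6R^2\le\Lambda^2$. The parallelogram law and (13) give

$$\|a_{j+1}-a^*\|^2+\|c_j\|^2=\tfrac12\sum_\pm\|a_j^\pm-a^*\|^2\le\|a_j-a^*\|^2+2\Lambda^2.$$

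Summation yields $\sum_{j<k}\|c_j\|^2\le(2k+1)\Lambda^2$, so $\|c\|\le2\Lambda$. It also yields $\frac12\sum_\pm\|a_j^\pm\|\le3\sqrt k\,\Lambda$ for $j<k$. The fields $a_j^\pm$ are inward, so (12) gives

$$[c_j]^2\le\tfrac12\sum_\pm[a_j^\pm]^2\le24\sqrt k\,R\Lambda\le sR\Lambda/4.$$

The same bound holds for the average $c$.

For the first bound in (14), fix $x$ and put $y_j=x+a_j(x)$. Since $y_0\in A$, there is $p$ with $|p-y_0|\le D$ and $p\pm w\in K'$. Put $r_j=|y_j-p|$. By Lemma 4, the two vectors

$$T_K(y_j\pm w)-(p\pm w)$$

have length at most $r_j+1$. Their mean is $y_{j+1}-p$, and half their difference is $c_j-w$. Hence

$$r_{j+1}^2+|c_j-w|^2\le(r_j+1)^2.$$

It follows that $r_j\le D+j$ and $\sum_{j<k}|c_j-w|^2\le(D+k)^2\le4D^2$. Thus $|c-w|\le2D/\sqrt k=s/16$, which proves (14).

*Step 4: iteration.* We iterate as in the proof of the open mapping theorem. Put $w_0=sv$ and $\Lambda_l=48^lsR$. Apply (14) to $(w_l,\Lambda_l)$ to obtain $c^{(l)}$, and set $w_{l+1}=16(w_l-c^{(l)})$. Then $\sup|w_{l+1}|\le s$ and $\|w_{l+1}\|\le\Lambda_{l+1}$, so the construction continues.

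The series $sv=\sum_l16^{-l}c^{(l)}$ converges uniformly. Since $Q$ is integrable, it also converges in the seminorm $[\cdot]$. Therefore

$$s[v]\le\frac{sR}2\sum_{l\ge0}\Big(\frac{\sqrt{48}}{16}\Big)^l\le sR.\qquad\square$$

## 4. Convexity of the Optimization Problems

*Proof of Theorem 3.* Write $\xi=\mu+Lx$ with $x\sim\gamma$, and restrict the parameter to a segment, written as $t\in[0,1]$. For $r\ge1$, let the $F_i(t,x)$ consist of the functions $f_i-r$ and the affine functions defining $C$. Let $K(t,r)$ be the corresponding set, and put $P(t,r)=\gamma(K(t,r))$. Let $\alpha_0$ be the level in (a), (b) or (c).

*Step 1: (10) holds whenever $P(t,r)>\alpha_0$.* In case (a) this is Theorem 6.

For the other cases we use the notation of Step 1 of its proof. Let $A$ be closed and convex with $\gamma(A)=e^{-\eta}$, and let $w$ be a Lipschitz field with $\sup|w|\le S$. Lemma 4(i) and (11) give

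$$\begin{aligned}\mathcal B(\Pi_Aw-w)&\le\eta+\tfrac12\|w\|^2-\tfrac12\|\Pi_Aw\|^2+2\sqrt I\,(\|\Pi_Aw\|+S)\\&\le\eta+2I+2S\sqrt I+\tfrac12\|w\|^2.\end{aligned}\tag{15}$$

*Case (b).* Let $\rho_i$ be the largest eigenvalue of $\nabla^2F_i$, and put $A=\bigcap_i\{F_i\le-2\rho_i\}$. If $\rho_i>0$, then $F_i$ is the sum of $\rho_iz^2/2$ and a variable independent of $z$, where $z\sim\mathcal N(z_0,1)$.

For $c\ge0$, consider the density of $z^2-c$ given $z^2>c$. Its ratio to the $\chi_1^2$ density at $l>0$ is proportional to $\sqrt{l/(l+c)}\cosh(z_0\sqrt{l+c})$, which is nondecreasing in $l$. Since $\mathbb P(\chi_1^2>4)>1/22$, we get

$$\mathbb P(z^2>c)\le22\,\mathbb P(z^2>c+4).$$

For $c<0$ this follows from the case $c=0$. Consequently $\gamma(F_i>-2\rho_i)\le22\,\gamma(F_i>0)$, and

$$1-\gamma(A)\le23N\,(1-P(t,r))\le23/27.$$

So $\eta\le2$. Convexity of the $F_i$ and (15) with $w=0$ give $2[v]^2\le\mathcal B(\Pi_A0)\le2+2I\le2R^2$.

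*Case (c).* Put $A=K(t,r)\cap\bigcap_j\{\xi_j\ge\kappa\sigma_j\}$, so that $\eta\le\kappa^2/4-2$. Let $\operatorname{pr}$ be the projection onto the cone generated by the rows $L_j$ of $L$, and put $\omega(v)=\operatorname{pr}(v)+\operatorname{pr}(-v)$. This map is 1-Lipschitz because $2\operatorname{pr}-\mathrm{Id}$ is. As $\langle L_j,L_k\rangle\ge0$, we have $\langle L_j,\operatorname{pr}(\pm v)\rangle\ge\max\{0,\pm\langle L_j,v\rangle\}$. Therefore

$$|\langle L_j,v\rangle|\le\langle L_j,\omega(v)\rangle\le\sigma_j.$$

Take $S=\kappa/2$ and $w=S\omega(v)$. Let $q$ be one of the $q_{ik}$, regarded as a function of $x$, with linear part $q'$. If $q$ is not constant, then $q(p)\ge\kappa q'(\omega(v))\ge\kappa|q'(v)|$ for $p\in A$. In all cases,

$$q(p)^2-q(p-w)^2\ge\tfrac34\kappa^2q'(v)^2.$$

Also $\xi(p-w)\ge0$. Thus $F_i(p-w)\le-\frac38\kappa^2\langle v,\nabla^2F_i\,v\rangle$ for all $i$. We take $p=T_A(x+w)$ and use convexity, (15) and $2S\sqrt I\le2+S^2I/2$:

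$$\tfrac38\kappa^2[v]^2\le\mathcal B(\Pi_Aw-w)\le(\eta+2+S^2/2)R^2\le\tfrac38\kappa^2R^2.$$

*Step 2: the second derivative.* Suppose that $P(t,r)>\alpha_0$ for all $t\in[0,1]$. Put $Z(t)=\int e^{-V(t,x)}d\gamma$ and $\mathcal L_V=\mathcal L-\langle\nabla V,\nabla\rangle$. Then

$$-(\log Z)''=\int\partial_t^2V\,d\nu-\operatorname{Var}_\nu(\partial_tV).$$

For $\chi\in C_c^\infty$ and $X=\nabla\chi$, Bochner's identity reads

$$\int(\mathcal L_V\chi)^2d\nu=\int\big(|X|^2+|\nabla X|^2+\langle X,\nabla_x^2V\,X\rangle\big)\,d\nu.$$

Put $V_1=\partial_tV-\int\partial_tV\,d\nu$, and let $V''[X]$ be the second derivative of $V$ in the direction $(1,X)$. Expanding the square and integrating by parts, we find

$$-(\log Z)''+\int(V_1-\mathcal L_V\chi)^2d\nu=\int\big(V''[X]+|X|^2+|\nabla X|^2\big)\,d\nu.\tag{16}$$

In the direction $(1,X)$, a term $e^{\lambda t}q^2$ has the second derivative

$$e^{\lambda t}\big((\lambda q+2q'(X))^2-2q'(X)^2\big)\ge-2e^{\lambda t}q'(X)^2.$$

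Since $\psi',\psi''\ge0$, this gives $V''[X]\ge-\langle X,QX\rangle$. By (10), the right side of (16) is nonnegative.

The functions $\mathcal L_V\chi$ are dense among the functions of mean zero in $L^2(\nu)$, see [13]. Hence $(\log Z)''\le0$. We replace $\psi$ by $j\psi$ and let $j\to\infty$. Then $Z(t)\to P(t,r)$, so $\log P(\cdot,r)$ is concave on $[0,1]$.

*Step 3: removing the assumption on the segment.* Assume only that $\alpha:=\min\{P(0,1),P(1,1)\}>\alpha_0$. Each $f_i$ is either a nonconstant polynomial in $x$ for every $t$, or a convex function of $t$ alone that is at most $1$ on $[0,1]$. So $\{f_i=r\}$ is a null set for $r>1$, and $P$ is continuous on $[0,1]\times(1,\infty)$.

The continuous function $r\mapsto\min_tP(t,r)$ tends to $\mathbb P(\xi\in C)\ge\alpha$ as $r\to\infty$. By Step 2, it takes no value in $(\alpha_0,\alpha)$. It is therefore at least $\alpha$ for all $r>1$. Letting $r\downarrow1$ gives $P(t,1)\ge\alpha$ on $[0,1]$, and Step 2 with $r=1$ completes the proof. □

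*Optimization with Random Loads.* Let $b$ be a Gaussian load and let $\mathcal D_0\subseteq\mathcal D$ be convex. Let the cost $\mathcal C$ be a sum of monomials in the design variables, with positive coefficients and real exponents. The objectives $c^Tp^{\max}$ and $\|u\|_2^2$ from [1] are of this form. Consider

$$\min_{t\in\mathcal D_0}\ \mathcal C(t)\quad\text{subject to}\quad\mathbb P(b\in M(t))\ge\alpha.\tag{17}$$

**Theorem 7.** *Suppose that $\alpha$ exceeds one of the levels of Theorem 3, with $\xi=b$ and $N=(n+1)(n+2)/2$. For the level in (c), assume nonnegatively correlated loads. Then (17) is a convex problem, and every local solution is global. Each monomial of the cost has the same value at all solutions. In particular, for the cost $\|u\|_2^2$ there is at most one optimal control, for any number of compressors.*

*Proof.* By Lemma 2, the probability has the form (4) on $\mathcal D$, so the feasible set is convex. The cost is a sum of exponentials of affine functions of $t$. It is convex, and it is strictly convex on every segment along which one of these exponentials varies. □

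*Optimal Control with Load Processes.* In the quasi-stationary model, (1) is imposed at every time $\tau\in[0,1]$. The system then has infinitely many inequalities, so a level that tends to one with $N$ gives no information.

**Theorem 8.** *Let $b(\cdot)$ be a Gaussian process with continuous paths, and let $\alpha>\alpha_*$. The continuous controls $t:[0,1]\to\mathcal D$ with*

$$\mathbb P\big(b(\tau)\in M(t(\tau))\text{ for all }\tau\in[0,1]\big)\ge\alpha$$

*form a convex set, and the probability is log-concave on this set.*

*Proof.* Impose the constraint only on an increasing sequence of finite time sets with dense union. Each resulting probability has the form (4) and dominates the original one, so Theorem 3(a) applies to it. By (3) and continuity, these probabilities decrease to the original one. The concavity inequality passes to the limit. □

## 5. Examples

*Example 1 (practical levels).* Consider at most $10^6$ nonnegatively correlated loads with $\mu_j\ge10\sigma_j$. With $\kappa=4.5$, the level in Theorem 3(c) is at most

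$$10^6\,\Phi(-5.5)+e^{-3.0625}<0.07.$$

So (17) is convex for all $\alpha\ge0.07$, in particular for the value $0.9$ used in [1].

*Example 2 (squares are essential).* Let $x_1,x_2$ be independent standard normal variables, and replace the squares in (4) by absolute values:

$$f_i=\tfrac12e^{-z\sigma t_i}\big(e^{t_i}|1+\sigma x_i|+e^{-t_i}|1-\sigma x_i|\big),\qquad i=1,2.$$

For $|x_i|\le1/\sigma$, the inequality $f_i\le1$ reads $\cosh t_i+\sigma x_i\sinh t_i\le e^{z\sigma t_i}$. It always holds for $t_i=0$, and it becomes $x_i\le z$ in the limit $t_i\downarrow0$. Let $\delta\downarrow0$ and then $\sigma\downarrow0$. We get

$$P(\delta,0)=P(0,\delta)\to\Phi(z),\qquad P(\delta/2,\delta/2)\to\Phi(z)^2.$$

For every $\alpha\in(0,1)$, a choice of $z$ with $\Phi(z)^2<\alpha<\Phi(z)$ therefore gives a nonconvex constraint.

*Example 3 (a level is needed).* For $x\sim\mathcal N(0,1)$, take

$$f=\tfrac12\big(e^t(1+\sigma x)^2+e^{-t}(1-\sigma x)^2\big).$$

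Then $P(0)=0$, while $P(\pm\sigma)\to\mathbb P(|x+1|\le2^{-1/2})>1/3$ as $\sigma\to0$. So the best constant in Theorem 3(a) exceeds $1/3$.

*Example 4 (regularity cannot be dropped).* Take a path consisting of a fixed compressor, a pipe with $\phi_2=1$, and a second fixed compressor. Let $\pi_0=1$, and let the only load be $b_3\sim\mathcal N(1,\sigma^2)$. Then $\pi_3=u_3(u_1-b_3^2)$.

At the nodes $1,2,3$, take the lower bounds $1/2$ and the upper bounds $6,6,4.1$. At the mean load, the controls $(2,4)$ and $(5,1)$ give $\pi_3=4$. Their geometric mean gives $\pi_3>4.3$. As $\sigma\to0$, the three probabilities tend to $1$, $1$ and $0$.

## 6. Conclusion

Probabilistic constraints on weighted sums of squares of Gaussian variables are convex in the logarithmic weights above one absolute level. For regular designs on single-entry trees, this makes compressor control and network design convex above that level, also with time-dependent loads in the quasi-stationary model.

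Our value of $\alpha_*$ is of theoretical interest only. The best constant lies between $1/3$ and $\alpha_*$, and determining it is the main open question. Networks with cycles and transient flow are not covered. Neither are designs that violate (2), which include instances of the pressure bound problem in [1].
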